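\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Learning Mixtures of Many Gaussians under Arbitrary Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sample from a mixture $\sum_{i=1}^k w_i\mathcal N(\mu_i,I_d)$ is revealed only when it falls in a set $S$. The means are unbounded, and $S$ is an arbitrary measurable set, given by a membership oracle, that retains a constant fraction of each component. For weights at least $1/\poly(k)$ and means at pairwise distance $\Omega(\log^{1/2+c}k)$, with any fixed $c>0$, we recover all parameters to accuracy $\eps$ in time $\poly(k,d,1/\eps)$. The exponent $1/2$ cannot be lowered, even for complete data. With no separation at all, we learn the untruncated mixture in total variation in time $\poly(d)\,(k/\eps)^{O(\log\log(k/\eps))}$, and we answer arbitrary statistical queries about it at the same cost. The main tool is a dimension-free way of undoing truncation by trigonometric interpolation along random circles.
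\end{abstract}

\section{Introduction}

Many data sets pass through a filter before anyone analyzes them. A survey of the sky misses faint objects, and a clinical registry lists only the patients who meet its criteria. The data are called \emph{censored} if the discarded observations are counted, and \emph{truncated} if they leave no trace.

For one Gaussian, such a filter does little harm. Daskalakis, Gouleakis, Tzamos and Zampetakis \cite{DGTZ} learn its parameters in polynomial time under truncation to any set of constant mass, provided that membership in the set can be tested. Their method uses convexity of the likelihood, which fails for mixtures. Tai and Aragam \cite{TA} gave the first finite-sample guarantee for a censored mixture. They treat $k$ Gaussians on the line, with bounded means and a known common variance, using $\eps^{-O(k)}$ samples. Among the questions they leave open are how to handle higher dimensions and whether separation between the components can lower the cost.

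For complete data, separation changes the picture entirely. Li and Liu \cite{LL} learn a mixture in time polynomial in both $k$ and $d$ once the means are $\log^{1/2+c}k$ apart. Their algorithm relies on moment tensors of nearly logarithmic order having rank at most $k$. Truncation destroys this property. The correction used in \cite{TA} solves a linear system over all polynomials of a given degree. In high dimension that system is too large to write down, and its analysis needs bounded means.

This paper asks: \emph{can a mixture with many components, in many dimensions, be learned efficiently from behind an arbitrary filter?} We show that it can. Two ideas are involved. First, restricted to a random circle, the missing part of the density can be interpolated from the visible part, at a cost that does not depend on $d$ or $k$. Second, a sample can be split into a sharp copy and a very blurred copy. After conditioning on the sharp copy, the blurred one is a truncated mixture with tiny means, to which the interpolation applies. Repeating this at decreasing scales locates all the means.

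\section{Problem Definition}

Write $\gamma_\mu=\mathcal N(\mu,I_d)$, let $\varphi_\mu$ be its density, and put $\gamma=\gamma_0$. The unknown mixture and its truncation to a measurable set $S\subseteq\R^d$ have densities
\[
p=\sum_{i=1}^k w_i\varphi_{\mu_i},\qquad p_S=\frac{p\,\one_S}{p(S)}.
\]
We receive independent samples from $p_S$. Censored data reduce to this model by ignoring the failures. Our assumptions are as follows.
\begin{itemize}
\item[] (A1) We can query whether a point belongs to $S$.
\item[] (A2) $w_i\ge w$ and $\gamma_{\mu_i}(S)\ge\alpha$ for all $i$, where $w,\alpha\in(0,\frac12]$ are known. In particular $k\le1/w$.
\item[] (A3) The common covariance is known, and has been normalized to $I_d$.
\end{itemize}
Without (A1), even one Gaussian cannot be learned under arbitrary truncation \cite{DGTZ}. A component that almost never survives cannot be learned either. Running times count samples, oracle calls, Gaussian draws and operations on real numbers, and we treat eigendecompositions as exact. Throughout, $0<\eps\le\frac12$.

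\begin{theorem}[Separated mixtures]\label{thm:sep}
There is an absolute constant $C$ with the following property. Assume (A1)--(A3), let $L=\log\frac{100}{w\alpha}$ and $2\le\lambda\le L$, and suppose that $|\mu_i-\mu_j|\ge C\sqrt{\lambda L}$ for all $i\ne j$. Then an algorithm running in time
\[
\poly(d/\eps)\cdot(L/\alpha)^{O(L/\log\lambda)}
\]
outputs, with probability $\frac{99}{100}$, estimates with $|\widehat w_i-w_i|\le\eps$ and $|\widehat\mu_i-\mu_i|\le\eps$ for all $i$, up to relabeling.
\end{theorem}

Suppose that $w\ge1/\poly(k)$ and $\alpha\ge1/\poly(\log k)$. For $0<c\le\frac12$, the choice $\lambda=L^{2c}$ handles separation of order $\log^{1/2+c}k$ in time $\poly(d/\eps)\,k^{O(1/c)}$. The guarantee of \cite{LL} for complete data thus holds under arbitrary truncation. At separation $o(\sqrt{\log k})$, superpolynomially many samples are needed even when $S=\R^d$ \cite{RV}.

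Without separation the parameters can require exponentially many samples \cite{MV,WY}, but the distribution can still be learned. Call a randomized map $x\mapsto(y,\omega)\in\R^d\times\R$ an \emph{$\eps$-corrector} if, for $x\sim p_S$,
\[
\Big|\E[\omega\,h(y)]-\int h\,p\Big|\le\eps\qquad\text{for every measurable }h:\R^d\to[-1,1].
\]
If $|\omega|\le B$, an average over $O(B^2/\eps^2)$ truncated samples estimates $\int hp$ to within $2\eps$. A corrector therefore lets any statistical query algorithm for complete data run on truncated data.

\begin{theorem}[No separation]\label{thm:general}
Assume (A1)--(A3) and let $L=\log\frac{100}{w\alpha\eps}$. In time $\poly(d)\,(L/\alpha)^{O(L)}$ and with probability $\frac{99}{100}$, one can construct
\begin{itemize}
\item[(a)] an $\eps$-corrector with $|\omega|\le(L/\alpha)^{O(L)}$, and
\item[(b)] a sampler for a density $\widehat p$ with $d_{\mathrm{TV}}(\widehat p,p)\le\eps$.
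\end{itemize}
Both run within the same time bound.
\end{theorem}

For constant $\alpha$ and $w\ge1/\poly(k)$ this is the bound in the abstract. Part (a) gives access, for instance, to the Fourier transform of $p$, whose estimation is singled out as an obstacle in \cite{TA}. When the means are bounded, as they are in \cite{TA}, the corrector has polynomial cost and $k$ plays no role.

\begin{theorem}[Bounded means]\label{thm:bounded}
Fix $R$ and $\alpha$. Let $p=\int\varphi_\theta\,d\nu(\theta)$ for any probability measure $\nu$ on $\{|\theta|\le R\}$. Assume (A1) and $p(S)\ge\alpha$. With probability $\frac{99}{100}$ one can construct an $\eps$-corrector with $|\omega|\le\poly(1/\eps)$. Constructing it and running it take time $d\cdot\poly(1/\eps)$.
\end{theorem}

\section{Related Work}

For complete data and fixed $k$, the method of moments learns Gaussian mixtures in polynomial time \cite{MV}, with sharp rates known on the line \cite{WY}. For growing $k$, Regev and Vijayaraghavan \cite{RV} identified $\sqrt{\log k}$ as the separation needed for polynomial sample complexity. Quasi-polynomial algorithms reach this separation \cite{DKS,HL,KSS}, and Li and Liu \cite{LL} come within a factor $\log^ck$ of it in polynomial time. Diakonikolas and Kane \cite{DK24} extended the implicit moment technique of \cite{LL}. They obtained the optimal separation when all pairwise distances are comparable, and polynomial-time density estimation for means in a ball of radius $O(\sqrt{\log k})$; see also \cite{TH} for bounded means. For unbounded means, \cite{DK20} estimates the density in time $\poly(d)(k/\eps)^{O(\log^2k)}$.

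Most algorithmic work on truncation concerns a single distribution. After \cite{DGTZ}, the papers \cite{KTZ,LMZ,VW} replaced the oracle by structural assumptions on $S$. The paper \cite{DKTZ} extrapolates smooth log-densities, at a cost exponential in the dimension. For mixtures, \cite{NP} analyzes population EM with two symmetric components, and \cite{TA} is the closest predecessor of this paper. None of these works gives a bound subexponential in $k$.

We borrow several ideas. Correcting a truncated mixture by a slightly biased linear estimator comes from \cite{TA}. Building the span of the tensor powers of the means one factor at a time, and using it to test pairs of samples, is due to \cite{LL}. Its use for density estimation is due to \cite{DK24}. Local refinement of rough means follows the plan of \cite{RV}, and polynomial approximation around rough means appears in \cite{GKL}. Splitting a Gaussian sample is known as cloning or fission \cite{BBH,LDWR}. Signed kernels are used for statistical reductions in \cite{LBP}, and restricting to the circle through two Gaussian vectors is a classical device (see, e.g., \cite{Kane}). The new ingredients are the interpolation scheme of Lemma~\ref{lem:circle} and the multiscale argument of Lemma~\ref{lem:span}, which restores low rank under truncation.

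\section{Preliminaries}

The symbol $|\cdot|$ is the Euclidean norm of a vector or tensor. The letter $C$ and the constants in $O(\cdot)$ are absolute. Replacing $L$ by a constant multiple only changes constants in our theorems, so we assume that $L$ exceeds a suitable absolute constant. Put $e_\theta(y)=\varphi_\theta(y)/\varphi_0(y)=\exp(\ip\theta y-|\theta|^2/2)$. We use these standard facts.

\begin{itemize}
\item[(F1)] $\norm{e_\theta}_{L^2(\gamma)}=e^{|\theta|^2/2}$, so $\gamma_\theta(A)\le e^{|\theta|^2/2}\gamma(A)^{1/2}$ for every $A$. Also $d_{\mathrm{TV}}(\gamma_\theta,\gamma)\le|\theta|/2$.
\item[(F2)] If $z\sim\gamma$, then $\Pr(|z|>\sqrt d+r)\le e^{-r^2/2}$, and $|\E[z\mid A]|\le\sqrt{2\log(1/\Pr A)}$ for every event $A$.
\item[(F3)] A real Gaussian $g$ with $\E g^2=s^2>0$ satisfies $\Pr(|g|\le us)\le Cu$. Hence $\E|g|^{-1/2}\le C|\E g|^{-1/2}$.
\item[(F4)] From $X\sim\mathcal N(\theta,\tau^2I)$, with $\tau$ known, one can generate $t$ independent \emph{clones} with law $\mathcal N(\theta,t\tau^2I)$. They are $X+\tau\sqrt t\,(g_r-\bar g)$, where $g_1,\dots,g_t\sim\gamma$ are independent with average $\bar g$.
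\item[(F5)] If $z\sim\gamma$ is independent of $y$, then $\mathrm{KL}(y\sin u+z\cos u\,\|\,\gamma)\le\sin^2u\cdot\mathrm{KL}(y\,\|\,\gamma)$. If $f=\sum_sf_s$ is the decomposition of a polynomial by Hermite degree, then $\norm f_q^2\le\sum_sq^s\norm{f_s}_2^2$ for $q\ge2$. These are entropy decay and hypercontractivity of the Ornstein--Uhlenbeck semigroup \cite[Chapter~5]{BGL}.
\item[(F6)] The Hermite tensors $\mathrm{He}_s(y)=\E_{\xi\sim\gamma}(y+\mathrm i\xi)^{\otimes s}$ are orthogonal in $L^2(\gamma)$ for different $s$, and $e_\theta=\sum_s\ip{\theta^{\otimes s}}{\mathrm{He}_s}/s!$. For a real tensor $A$ and independent $y,\xi\sim\gamma$, we have $\E\ip A{\mathrm{He}_s(y)}^2\le s!|A|^2$ and $\E|\ip A{(y+\mathrm i\xi)^{\otimes s}}|^2\le2^ss!|A|^2$.
\end{itemize}

\section{Proof Overview}

This section states the main lemmas and deduces the theorems. The lemmas are proved in the appendix.

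\subsection{Interpolation along Random Circles}

On the curve $s\mapsto y\cos s+z\sin s$, which we call a circle, $e_\theta$ is an entire periodic function of $s$. Its growth depends only on $\ip\theta y$ and $\ip\theta z$. If the circle spends some time in the observed set, the value at $y$ can be interpolated from observed points, with coefficients that do not depend on $\theta$. We cannot evaluate the density at points of our choice. We therefore reverse the construction and draw a random circle through the sample.

Let $T$ be the observed set and $\Omega$ an auxiliary set, both with membership oracles. Fix $\beta\in(0,\frac12]$, $H\ge1$ and an odd $n\ge3$. Define
\[
N=\lceil100n\sqrt H/\beta^2\rceil,\quad M=\lceil16He^H/\beta^2\rceil,\quad s_j=2\pi j/N,\quad y_j=y\cos s_j+z\sin s_j\quad(0\le j<N).
\]
Call $(y,z)$ \emph{good} if $y,z\in\Omega$ and $y_j\in T$ for at least $n$ indices $j$. In that case let $\mathcal J$ consist of the first $n$ such indices, and put
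\[
\ell_j(y,z)=\prod_{r\in\mathcal J\setminus\{j\}}\frac{\sin(-s_r/2)}{\sin((s_j-s_r)/2)}\qquad(j\in\mathcal J).
\]
In all other cases $\ell_j(y,z)=0$.

\begin{algorithm}[ht]
\caption{The circle map}\label{alg:circle}
{\bf Input:} a point $x\in T$
\begin{algorithmic}[1]
\STATE draw $z'\sim\gamma$ and a uniform $j\in\{0,\dots,N-1\}$
\STATE set $y=x\cos s_j-z'\sin s_j$ and $z=x\sin s_j+z'\cos s_j$, so that $y_j=x$
\STATE draw fresh $z''\sim\gamma$ until $(y,z'')$ is good, at most $M$ times; let $\kappa$ be the number of draws
\end{algorithmic}
{\bf Output:} the point $y$ and the weight $\omega=N\kappa\,\ell_j(y,z)$
\end{algorithm}

\begin{lemma}\label{lem:circle}
The circle map always has $|\omega|\le NM(500\sqrt H/\beta^2)^n$. Suppose that some $\theta_0$ with $|\theta_0|\le\sqrt H$ satisfies $\gamma_{\theta_0}(T)\ge\beta$ and $\gamma_{\theta_0}(\Omega^c)\le\beta/4$. Then there is a set $A$ with $\gamma(A)\le e^{-H}+\gamma(\Omega^c)$ such that, for all $\theta\in\R^d$, $\varrho\ge1$ and $|h|\le1$,
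\[
\big|\E_{x\sim\gamma_\theta}[\one_T(x)\,\omega\,h(y)]-\E_{\gamma_\theta}h\big|
\le\gamma_\theta(A\cap\{h\ne0\})+e^{-H}+M\varrho^{-n}\mathcal E(\theta),
\]
where $\mathcal E(\theta)=e^{-|\theta|^2/2}\big(\E_{z\sim\gamma}[\one_\Omega(z)e^{3\varrho^2|\ip\theta z|}]\big)^2$.
\end{lemma}

When the means are small we can take $\varrho$ large, and the cost becomes polynomial.

\begin{lemma}\label{lem:small}
Let $0<\delta\le\beta$ and $0<R\le\beta$. There are parameters, depending only on $\delta,\beta,R$, for which the circle map has $|\omega|\le\delta^{-O(1)}$, takes time $d\,\delta^{-O(1)}$, and satisfies
\[
\big|\E_{x\sim\gamma_\theta}[\one_T(x)\,\omega\,h(y)]-\E_{\gamma_\theta}h\big|\le\delta
\quad\text{whenever }\gamma(T)\ge\beta,\ |\theta|\le R,\ |h|\le1 .
\]
The same holds for arbitrary fixed $R$ and $\beta$ when $\delta$ is small enough in terms of them.
\end{lemma}

\subsection{Locating the Means}

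We need a slightly more general model. A \emph{source} has a hidden index $i\in\{1,\dots,K\}$ with probabilities $\pi_i\ge w^2$. Given $i$, it draws $X\sim\gamma_{\theta_i}$ and an independent side variable $V$. We observe $(X,V)$ conditioned on a set $\mathcal S$ that has a membership oracle and satisfies $\Pr(\mathcal S\mid i)\ge\alpha^2$ for all $i$. For independent $x,x'\sim p_S$, two examples are:
\begin{itemize}
\item the \emph{centered source} $X=x-c$ for a fixed $c$, with no side variable;
\item the \emph{pair source} $X=(x-x')/\sqrt2$, $V=(x+x')/\sqrt2$, with means $(\mu_i-\mu_{i'})/\sqrt2$.
\end{itemize}
From now on $L\ge\log\frac{100}{w\alpha}$. For an integer $t\ge\max(2,L/\log L)$ and a large absolute constant $C_0$, put
\[
\Lambda=\big(tL\log(3d)/\alpha\big)^{C_0},\qquad J=\min\{j\ge1:\Lambda^{j-1}\ge\sqrt d\}.
\]
Since $(\log3d)^t\le3d\cdot t!$, we have $\Lambda^{O(t)}\le\poly(d)\,(tL/\alpha)^{O(t)}$.

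\begin{lemma}\label{lem:span}
Given a source, in time $(d\Lambda^t)^{O(1)}$ and with probability $1-e^{-3L}$, one can compute implicit matrices $U_{j,s}$ for $1\le j\le J$ and $0\le s\le t$. Each has at most $K$ orthonormal columns in $(\R^d)^{\otimes s}$, and $U_{j,s}^\top(v_1\otimes\dots\otimes v_s)$ can be evaluated in time $\poly(d,K,t)$. Moreover:
\begin{itemize}
\item[(i)] if $|\theta_i|\le\Lambda^j$, then $\dist(\theta_i^{\otimes s},\range U_{j,s})\le\Lambda^{(j+2)s-4t}$;
\item[(ii)] if $\Lambda^{j-1}<|\theta_i|\le\Lambda^j$, then $|U_{j,t}^\top\theta_i^{\otimes t}|\ge|\theta_i|^t/2$;
\item[(iii)] $\sum_j\rank U_{j,t}\le5K$.
\end{itemize}
\end{lemma}

The proof descends from scale $\Lambda^J$ to scale $\Lambda$. At each scale it splits $X$ into a sharp copy and a blurred copy. The subspaces already found are applied to the sharp copy to discard components that are much larger than the current scale. Given the sharp copy, the blurred copy is truncated to a slice of $\mathcal S$, and Lemma~\ref{lem:small} removes this truncation if the slice has enough mass. Every decision to discard a sample ignores the blurred copy. Its only effect on that copy is to change the mixing weights, which remain nonnegative. The corrected moment matrices are therefore, up to a tiny error, positive semidefinite of rank at most $K$.

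For the pair source, these subspaces yield a test that accepts two samples from the same component and rejects two samples from distant components. Averaging the samples accepted with a given one produces a rough mean, which we call an \emph{anchor}.

\begin{lemma}\label{lem:anchor}
Let $2\le\lambda\le L$. There is $\Delta=O(\sqrt{\lambda L})$ such that, in time $\poly(d)(L/\alpha)^{O(L/\log\lambda)}$ and with probability $1-O(e^{-L})$, one can find a set $\mathcal C$ of at most $e^{2L}$ anchors within Hausdorff distance $\Delta+2\sqrt L$ of $\{\mu_1,\dots,\mu_k\}$. If the means are pairwise at least $\Delta$ apart, the Hausdorff distance is at most $2\sqrt L$.
\end{lemma}

\subsection{Full Algorithm and Main Theorems}

Anchors can be turned into parameters when the mixture is separated, and into a corrector and a density in general. Each of the next three lemmas holds with probability $1-O(e^{-L})$.

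\begin{lemma}\label{lem:refine}
Suppose that the means are pairwise at least $C\sqrt L$ apart, for a large constant $C$. Given points $c_i$ with $|c_i-\mu_i|\le2\sqrt L$, all weights and means can be found to accuracy $\eps$ in time $\poly(d,e^L,1/\eps)$.
\end{lemma}

In the remaining two lemmas we are given $m\le e^{2L}$ anchors within Hausdorff distance $R=O(\sqrt L)$ of the means.

\begin{lemma}\label{lem:corrector}
For any constant $C'$, an $e^{-C'L}$-corrector with $|\omega|\le(L/\alpha)^{O(L)}$ can be constructed, and run, in time $\poly(d)(L/\alpha)^{O(L)}$. The implied constants depend on $C'$.
\end{lemma}

\begin{lemma}\label{lem:density}
If $\eps\ge e^{-L}$, a sampler for a density within total variation distance $\eps$ of $p$ can be constructed, and run, in time $\poly(d)(L/\alpha)^{O(L)}$.
\end{lemma}

\begin{algorithm}[ht]
\caption{Learning a truncated mixture}\label{alg:main}
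{\bf Input:} samples from $p_S$, an oracle for $S$, and $w,\alpha,\eps,\lambda$
\begin{algorithmic}[1]
\STATE compute the subspaces of Lemma~\ref{lem:span} for the pair source
\STATE use them to compute anchors (Lemma~\ref{lem:anchor})
\STATE for a separated mixture, keep one anchor per component and refine (Lemma~\ref{lem:refine})
\STATE otherwise, build a corrector and fit a density (Lemmas~\ref{lem:corrector} and~\ref{lem:density})
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
For $C$ large, Lemma~\ref{lem:anchor} gives anchors within Hausdorff distance $2\sqrt L$ of the means. Two anchors are near the same mean exactly when they are within $4\sqrt L$ of each other. Keep one from each class and apply Lemma~\ref{lem:refine}. Since $\lambda\le L$, the factor $e^{O(L)}$ is absorbed by the stated running time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
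Apply Lemma~\ref{lem:anchor} with $\lambda=2$, followed by Lemmas~\ref{lem:corrector} and~\ref{lem:density}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
By (F1), $\gamma(S)\ge\beta:=\alpha^2e^{-R^2}$. Use Lemma~\ref{lem:small} with $T=S$ and with $\delta\le\alpha\eps/6$ a small constant multiple of $\eps$. Integrating over $\nu$ and dividing by $p(S)$ gives, with $\eps'=\eps/6$,
\begin{equation}\label{eq:unnorm}
\Big|\E_{x\sim p_S}[\omega h(y)]-\frac1{p(S)}\int hp\Big|\le\eps'\qquad\text{for all }|h|\le1 .
\end{equation}
Take $h=1$ and average over samples to estimate $1/p(S)\ge1$ to within $2\eps'$. Dividing $\omega$ by this estimate yields a $6\eps'$-corrector.
\end{proof}

\section{Conclusion and Discussion}

With a membership oracle and a constant survival rate for each component, truncation leaves separated mixtures learnable in polynomial time, at nearly the optimal separation. Neither the shape of the set nor the spread of the means matters.

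We have not obtained polynomial time at separation exactly $C\sqrt{\log k}$, or for mixtures with no separation. In both cases an iterated logarithm remains in the exponent. One source of it is that a circle through a point in a tail of probability $e^{-H}$ may spend only a fraction $H^{-1/2}$ of its time in $S$. We do not know whether the loss is necessary. It would also be good to remove the minimum weight from Theorem~\ref{thm:general}. Finally, we do not treat unknown covariances. For general covariances, statistical query lower bounds suggest that polynomial dependence on $k$ is impossible even with complete data \cite{DKS17}.

\appendix
\section{Proof}

\subsection{The circle map}

\begin{proof}[Proof of Lemma~\ref{lem:circle}]
\emph{Size of the weights.} Two indices at cyclic distance $r\le N/2$ give a denominator in $\ell_j$ of modulus $\sin(\pi r/N)\ge2r/N$. Each distance from $j$ occurs at most twice. The product of the denominators therefore has modulus at least
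\[
(2/N)^{n-1}\big((\tfrac{n-1}2)!\big)^2\ge\big(\tfrac{n-1}{eN}\big)^{n-1}.
\]
Thus $|\ell_j|\le(500\sqrt H/\beta^2)^n$, which gives the bound on $\omega$.

\emph{Almost every point lies on many good circles.} Let $q(y)=\Pr_{z\sim\gamma}((y,z)\text{ is good})$, $q_0=(\beta/4)^2e^{-H}$ and $A=\{q<q_0\}$. We claim that $\gamma(A\cap\Omega)\le e^{-H}$. Suppose not. Draw $y$ from $\gamma$ conditioned on $A\cap\Omega$, so that $\mathrm{KL}(y\|\gamma)\le H$, and draw $z\sim\gamma_{\theta_0}$ independently. Consider the indices with $s_j=\pi/2-u$ for some $|u|\le\beta/(4\sqrt H)$. There are at least $N\beta/(4\pi\sqrt H)-1\ge4n/\beta$ of them. For each one, $y_j=y\sin u+z\cos u$, so (F5), Pinsker's inequality and (F1) give
\[
d_{\mathrm{TV}}(y_j,\gamma_{\theta_0})\le|u|\sqrt{H/2}+\tfrac12|\theta_0|(1-\cos u)\le\beta/4 .
\]
The expected fraction of these points that lie in $T$ is thus at least $3\beta/4$. With probability at least $\beta/2$ the fraction is at least $\beta/4$, and then $n$ or more points lie in $T$. Allowing for $z\notin\Omega$, the pair is good with probability at least $\beta/4$. Hence some $y\in A$ has $\gamma_{\theta_0}\{z:(y,z)\text{ is good}\}\ge\beta/4$. By (F1) this forces $q(y)\ge q_0$, a contradiction.

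\emph{Interpolation error.} Fix a good pair. Let $F(s)=e_\theta(y\cos s+z\sin s)$ for complex $s$, and define $W$ by $\sinh(W/2)=\varrho$. We claim that
\begin{equation}\label{eq:interp}
\Big|F(0)-\sum_j\ell_jF(s_j)\Big|\le\varrho^{-n}\sup_{|\operatorname{Im}s|=W}|F(s)|\le\varrho^{-n}e^{3\varrho^2(|\ip\theta y|+|\ip\theta z|)-|\theta|^2/2}.
\end{equation}
The left side vanishes if $0\in\mathcal J$. Otherwise consider
\[
\frac{F(s)}{2\sin(s/2)}\prod_{j\in\mathcal J}\frac{\sin(-s_j/2)}{\sin((s-s_j)/2)} .
\]
This function is $2\pi$-periodic because $n+1$ is even. Its residues are $F(0)$ at $0$ and $-\ell_jF(s_j)$ at $s_j$. On the lines $|\operatorname{Im}s|=W$, every sine in a denominator has modulus at least $\varrho$. Integrating around one period of the strip proves the first inequality. The second holds because $|\cos s|,|\sin s|\le\cosh W=1+2\varrho^2\le3\varrho^2$ on those lines.

\emph{The expectation.} Rotations preserve $\gamma\otimes\gamma$. So for $x\sim\gamma_\theta$ and fixed $j$, the pair $(y,z)$ has density $e_\theta(y_j)$ with respect to $\gamma\otimes\gamma$. Also $\ell_j\ne0$ implies $y_j\in T$. With $\bar\kappa(y)=\E[\kappa\mid y]=\sum_{r<M}(1-q(y))^r\le M$, we obtain
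\[
\E_{x\sim\gamma_\theta}[\one_T(x)\,\omega\,h(y)]=\E_{y,z\sim\gamma}\Big[h(y)\,\bar\kappa(y)\sum_j\ell_j(y,z)\,e_\theta(y_j)\Big].
\]
By \eqref{eq:interp}, replacing the sum by $\one_{\text{good}}\,e_\theta(y)$ changes this by at most $M\varrho^{-n}\mathcal E(\theta)$. What remains is $\E_{\gamma_\theta}[h\bar\kappa q]=\E_{\gamma_\theta}[h\,(1-(1-q)^M)]$. Outside $A$ we have $(1-q)^M\le e^{-H}$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Take $\Omega=\R^d$, $\theta_0=0$, $H=4\log(6/\delta)$ and $\varrho=(H/R^2)^{1/4}$. In both regimes $H\ge16R^2$ and $H\ge\log(4/\beta)$. Hence $\varrho\ge2$, $M\le e^{4H}$ and $\mathcal E(\theta)\le4e^{9\varrho^4R^2}=4e^{9H}$. Let $n$ be the least odd integer that is at least $3+14H/\log\varrho$. By Lemma~\ref{lem:circle} and (F1), the error is at most
\[
e^{(R^2-H)/2}+5e^{-H}\le6e^{-H/4}=\delta .
\]
In both regimes $\log(500\sqrt H/\beta^2)$ is $O(\log\varrho)$ and also $O(H)$. So $N$, $M$ and $|\omega|$ are all at most $e^{O(H)}$.
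\end{proof}

\subsection{Subspaces and anchors}

\begin{lemma}\label{lem:multi}
Let $U$ have $r$ orthonormal columns in $(\R^d)^{\otimes t}$. Let $y_1,\dots,y_t\sim\mathcal N(\theta,\tau^2I)$ be independent, and put $\Psi=|U^\top(y_1\otimes\dots\otimes y_t)|$. Then
\begin{itemize}
\item[(a)] $\E\Psi^2\le r(|\theta|^2+\tau^2)^t$.
\end{itemize}
If $|U^\top\theta^{\otimes t}|\ge|\theta|^t/2>0$, then also, for an absolute constant $C_1\ge1$:
\begin{itemize}
\item[(b)] $\Pr(\Psi\le u^t)\le(C_1u/|\theta|)^{t/2}$ for all $u>0$;
\item[(c)] $\Pr(\Psi\le|\theta|^t/4)\le e^{-q}$ whenever $q\ge2$ and $|\theta|^2\ge300qt\tau^2$.
\end{itemize}
\end{lemma}

\begin{proof}
The second moment matrix of $y_1\otimes\dots\otimes y_t$ is $(\theta\theta^\top+\tau^2I)^{\otimes t}$, which gives (a). Choose a unit tensor $A\in\range U$ with $\ip A{\theta^{\otimes t}}\ge|\theta|^t/2$, and let $P=\ip A{y_1\otimes\dots\otimes y_t}$. Then $\Psi\ge|P|$.

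Given all factors but one, $P$ is Gaussian, and its mean is obtained by replacing that factor by $\theta$. Applying (F3) $t$ times gives $\E|P|^{-1/2}\le C^t(|\theta|^t/2)^{-1/2}$. Markov's inequality yields (b).

For (c), write each factor as $\theta$ plus noise and expand $P$. The terms are orthogonal. A term with $s$ noise factors has Hermite degree $s$ and second moment at most $\tau^{2s}|\theta|^{2(t-s)}$. By (F5),
\[
\norm{P-\E P}_q^2\le(|\theta|^2+q\tau^2)^t-|\theta|^{2t}\le|\theta|^{2t}/144 .
\]
Therefore $\Pr(|P-\E P|\ge|\theta|^t/4)\le3^{-q}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:span}]
Put $\beta=\alpha^2$ and $Q=tL\log(3d)/\alpha$, so that $\Lambda=Q^{C_0}$. The numerical inequalities below hold for large $C_0$ because $t,J,\log d\le Q$, $1/\beta\le Q^2$, and $K,1/\pi_i\le e^{2L}\le Q^{2t}$.

Part (ii) follows from (i), since $\Lambda^{(j-2)t}\le\Lambda^{-t}|\theta_i|^t$ in that range. We construct the matrices for $j=J,J-1,\dots,1$, using fresh samples for every estimate. Fix $j$ and assume (i) for all larger indices. Put $a=\Lambda^j$, $\eta=\Lambda^{-j-2}$ and $b_i=\eta\theta_i$. Unless stated otherwise, probabilities refer to the source \emph{before} conditioning on $\mathcal S$.

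\medskip\noindent\emph{Step 1: splitting.} Draw $\xi\sim\gamma$ and set
\[
Y=\eta X+\sqrt{1-\eta^2}\,\xi,\qquad Z=X-\frac{\eta}{\sqrt{1-\eta^2}}\,\xi .
\]
Given $i$, the variables $Y\sim\gamma_{b_i}$, $Z\sim\mathcal N(\theta_i,(1-\eta^2)^{-1}I)$ and $V$ are independent. Since $X=\eta Y+(1-\eta^2)Z$, the sample is observed exactly when $Y$ lies in the slice
\[
T=\{y:(\eta y+(1-\eta^2)Z,\,V)\in\mathcal S\}.
\]
We have a membership oracle for $T$.

\medskip\noindent\emph{Step 2: discarding large means.} Clone $Z$ into $Z_1,\dots,Z_t$, each of variance at most $2t$. The \emph{size test} passes if
\[
|Z|\le\sqrt\Lambda\,(a+\sqrt d)\qquad\text{and}\qquad|U_{j',t}^\top(Z_1\otimes\dots\otimes Z_t)|\le(\sqrt\Lambda\,a)^t\ \text{ for all }j<j'\le J .
\]
If $|\theta_i|\le a$, then Markov's inequality and Lemma~\ref{lem:multi}(a) show that it fails with probability at most $2/\Lambda+JK(2/\Lambda)^t\le\beta/4$.

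If $|\theta_i|>\Lambda a$, it passes with probability at most $e^{-\Lambda}$. Indeed, when $|\theta_i|>\Lambda^J\ge\Lambda\sqrt d$, passing requires $|Z-\theta_i|\ge|\theta_i|/2$, and (F2) applies. When $|\theta_i|\le\Lambda^J$, part (ii) holds for some $j'>j$. Since $(\sqrt\Lambda a)^t\le|\theta_i|^t/4$ and $|\theta_i|^2\ge\Lambda^4$, Lemma~\ref{lem:multi}(c) applies with $q=\Lambda$. We need no information about the range $a<|\theta_i|\le\Lambda a$.

\medskip\noindent\emph{Step 3: undoing the truncation.} With $O(\Lambda/\beta^2)$ oracle calls, estimate $\gamma(T)$ to within $\beta/16$, with failure probability $e^{-\Lambda}$. The \emph{mass test} passes if the estimate is at least $3\beta/16$. If both tests pass, apply to $Y$ the circle map of Lemma~\ref{lem:small} for the set $T$, with mass and radius parameters $\beta/8$ and accuracy $\delta=(d\Lambda^t)^{-30}$. Call the result $(y,\omega)$. If either test fails, set $\omega=0$. In all cases $|\omega|\le B=\delta^{-O(1)}$. As $\log(B/\delta)=O(Q\log\Lambda)$, we have $Be^{-\Lambda}\le\delta$.

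Let $\mathcal G$ be the event that both tests pass and $\gamma(T)\ge\beta/8$. It is determined by $Z$, $V$ and auxiliary randomness, and these are independent of $Y$ given $i$. Define
\[
G_i=\frac{\pi_i\Pr(\mathcal G\mid i)}{\Pr(\mathcal S)}\ \text{ if }|\theta_i|\le\Lambda a,\qquad G_i=0\ \text{ otherwise}.
\]
Then $\sum_iG_i\le1/\beta$. If $|\theta_i|\le\Lambda a$, then $|b_i|\le1/\Lambda\le\beta/8$, so Lemma~\ref{lem:small} applies conditionally on each outcome in $\mathcal G$. For every $i$, the remaining outcomes in which both tests pass have probability at most $e^{-\Lambda}$. Consequently, for every $|h|\le1$,
\begin{equation}\label{eq:query}
\Big|\E[\omega h(y)\mid\mathcal S]-\sum_iG_i\,\E_{\gamma_{b_i}}h\Big|\le\frac{\delta+Be^{-\Lambda}}\beta\le\frac{2\delta}\beta .
\end{equation}
This extends to randomized $h$ by averaging. From $\delta^{-O(1)}$ observed samples we can thus estimate the sum in \eqref{eq:query} to within $3\delta/\beta$, with failure probability $\delta$.

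Now let $|\theta_i|\le a$. We have $\E[\gamma_{b_i}(T)\mid i]=\Pr(\mathcal S\mid i)\ge\beta$, so $\E[\gamma(T)\mid i]\ge3\beta/4$ by (F1). Hence $\gamma(T)\ge\beta/4$ with probability at least $\beta/2$, and $\Pr(\mathcal G\mid i)\ge\beta/2-\beta/4-e^{-\Lambda}\ge\beta/8$. Therefore
\begin{equation}\label{eq:weight}
G_i\ge\Lambda^{-t}\qquad\text{whenever }|\theta_i|\le a .
\end{equation}

\medskip\noindent\emph{Step 4: building the subspaces.} This step follows \cite{LL}. Start with $U_{j,0}=1$. Given $U_{j,s-1}$, let $W=U_{j,s-1}\otimes I_d$, $v_i=W^\top b_i^{\otimes s}$ and $\Gamma=\sum_iG_iv_iv_i^\top$. The matrix $\Gamma$ has at most $Kd$ rows and rank at most $K$.

Each entry of $\Gamma$ equals $\sum_iG_i\ip A{b_i^{\otimes2s}}$, where $A$ is the tensor product of two columns of $W$. Let $h=\ip A{y_1\otimes\dots\otimes y_{2s}}$, where the factors are clones of $y$. For $y\sim\gamma_{b}$ with $|b|\le1$, this has mean $\ip A{b^{\otimes2s}}$ and second moment at most $(1+2t)^{2t}\le\Lambda^t$. Clipping $h$ at $\pm\delta^{-1/2}$ changes its mean by at most $\Lambda^t\delta^{1/2}$. By Step 3 we obtain a symmetric matrix $\widehat\Gamma$ with
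\[
\norm{\widehat\Gamma-\Gamma}_{\mathrm{op}}\le Kd\,(3+\Lambda^t)\,\delta^{1/2}/\beta\le\zeta:=\Lambda^{-10t}.
\]
Let the columns of $O$ be orthonormal eigenvectors of $\widehat\Gamma$ for the eigenvalues above $2\zeta$, and set $U_{j,s}=WO$. By Weyl's inequality there are at most $K$ columns, and possibly none. We store only the matrices $O$. The recursion then evaluates $U_{j,s}^\top$ on a product tensor in time $O(sK^2d)$.

Every unit vector $u\perp\range O$ has $G_i\ip u{v_i}^2\le u^\top\Gamma u\le3\zeta$. For $|\theta_i|\le a$, Pythagoras' theorem gives
\[
\dist(b_i^{\otimes s},\range U_{j,s})^2=|b_i|^2\dist(b_i^{\otimes(s-1)},\range U_{j,s-1})^2+\dist(v_i,\range O)^2 .
\]
By induction on $s$ and \eqref{eq:weight}, the left side is at most $3s\zeta/G_i\le\Lambda^{-8t}$. Rescaling by $\eta^{-s}$ proves (i).

For $s=t$, the indices with $|b_i|\le\Lambda^{-6}$ contribute at most $\Lambda^{-12t}/\beta\le\zeta$ to $\Gamma$ in operator norm. By Weyl's inequality,
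\[
\rank U_{j,t}\le\#\{i:\Lambda^{j-4}<|\theta_i|\le\Lambda^{j+1}\}.
\]
Each $i$ is counted for at most five values of $j$, which proves (iii). In total we estimate at most $Jt(Kd)^2$ entries. The failure probability is at most $Jt(Kd)^2\delta\le e^{-3L}$, and the running time is $\delta^{-O(1)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anchor}]
Apply Lemma~\ref{lem:span} to the pair source with $t=\lceil48L/\log\lambda\rceil$, so that $\lambda^{t/8}\ge e^{6L}$. Given $(x,x')$, clone $X=(x-x')/\sqrt2$ into $X_1,\dots,X_t$. \emph{Accept} the pair if
\[
|X|\le\Lambda^J/2\qquad\text{and}\qquad|U_{j,t}^\top(X_1\otimes\dots\otimes X_t)|\le(\sqrt t\,\lambda^{1/4})^t\ \text{ for all }j .
\]
Put $\Delta=C_1\sqrt{2t\lambda}$. Let $x\sim\gamma_{\mu_i}$ and $x'\sim\gamma_{\mu_{i'}}$ be independent and untruncated, and let $\theta=(\mu_i-\mu_{i'})/\sqrt2$. If $i=i'$, then (F2), Lemma~\ref{lem:multi}(a) and Lemma~\ref{lem:span}(iii) give
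\begin{equation}\label{eq:same}
\Pr(\text{reject})\le e^{-\Lambda}+5K\lambda^{-t/2}\le e^{-6L}.
\end{equation}
If $|\mu_i-\mu_{i'}|\ge\Delta$, then
\begin{equation}\label{eq:diff}
|\mu_i-\mu_{i'}|\cdot\Pr(\text{accept})\le\Delta e^{-6L}.
\end{equation}
Indeed, for $|\theta|\le\Lambda^J$, Lemmas~\ref{lem:span}(ii) and~\ref{lem:multi}(b) bound the probability by $\lambda^{-t/8}(\Delta/|\mu_i-\mu_{i'}|)^{t/2}$. For $|\theta|>\Lambda^J$, fact (F2) bounds it by $e^{-|\theta|^2/32}$.

Draw $\lceil Le^L\rceil$ \emph{seeds} from $p_S$. Each component has probability at least $w\alpha$ under $p_S$, so with probability $1-e^{-L}$ every component supplies a seed. For a seed $x$ from component $i$, let
\[
P_{i'}(x)=\Pr_{x'\sim\gamma_{\mu_{i'}}}\big(x'\in S\text{ and }(x,x')\text{ is accepted}\big).
\]
The law of $x$ is at most $\gamma_{\mu_i}/\alpha$. By \eqref{eq:same}, \eqref{eq:diff} and Markov's inequality, the bounds
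\[
P_i(x)\ge\frac\alpha2,\qquad\sum_{i':\,|\mu_{i'}-\mu_i|\ge\Delta}w_{i'}P_{i'}(x)\,|\mu_{i'}-\mu_i|\le\frac{w\alpha}2
\]
fail with probability $O(\Delta e^{-6L}/(w\alpha^2))\le e^{-3L}$. So they hold for all seeds with probability $1-e^{-L}$.

Fix such a seed. Write $x'=\mu_{i'}+z\sim p$, and condition on the event that $x'\in S$ and $(x,x')$ is accepted. This event has probability at least $w\alpha/2$. By (F2), the conditional mean of $z$ has norm at most $\sqrt{2L}$. The conditional mean of $|\mu_{i'}-\mu_i|$ is at most $\Delta+1$, and at most $1$ if the means are pairwise $\Delta$ apart. Accepted points lie within $\Lambda^J\le\Lambda^2\sqrt d$ of $x$. Hence $\poly(d,\Lambda,e^L)$ samples from $p_S$ estimate the conditional mean of $x'$ to within $1$, with failure probability $e^{-3L}$. Take these estimates as the anchors, and note that $\sqrt{2L}+2\le2\sqrt L$.
\end{proof}

\subsection{From anchors to parameters and densities}

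\begin{proof}[Proof of Lemma~\ref{lem:refine}]
Let $S_i$ be the intersection of $S$ with the Voronoi cell of $c_i$, and let $u_i(x)=(1,x-c_i)\in\R^{d+1}$. For $\vartheta_j=(a_j,b_j)\in\R\times\R^d$ put
\[
\psi_j=e^{\ip{\vartheta_j}{u_j}}\varphi_{c_j}=e^{a_j+|b_j|^2/2}\varphi_{c_j+b_j},\qquad\Phi_i(\vartheta)=\int_{S_i}u_i\sum_j\psi_j .
\]
The true parameter $\vartheta^*$ is defined by $\psi_j=w_j\varphi_{\mu_j}/p(S)$. It lies in the convex set $\Theta=\{\vartheta:|a_j|\le3L,\ |b_j|\le2\sqrt L\text{ for all }j\}$, and $\Phi_i(\vartheta^*)=\E_{p_S}[\one_{S_i}u_i]$. Block $(i,j)$ of the Jacobian of $\Phi$ is $\int_{S_i}u_iu_j^\top\psi_j$. We bound these blocks on $\Theta$.

For $i\ne j$ let $D=|c_i-c_j|\ge(C-4)\sqrt L$. The cell of $c_i$ has mass at most $e^{-D^2/32}$ under $\gamma_{c_j+b_j}$. Testing against unit vectors and using H\"older's inequality, the block has norm $O(D^2e^{5L-D^2/64})$.

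The diagonal blocks have norm at most $e^{O(L)}$. The bound on the cells gives $\gamma_{\mu_i}(S_i)\ge\alpha/2$, so $\gamma_{c_i+b_i}(S_i)\ge\sigma:=(\alpha/2)^2e^{-16L}$ by (F1). For a unit vector $v$, the Gaussian variable $\ip v{u_i}$ has second moment at least $1/(2+2|b_i|^2)$ under $\gamma_{c_i+b_i}$. By (F3), its square is $\Omega(\sigma^2/L)$ on a part of $S_i$ of mass at least $\sigma/2$. Each diagonal block is thus at least $e^{-O(L)}I$, with a constant independent of $C$.

For $C$ large the diagonal blocks dominate. So there is $\rho=e^{-O(L)}$ such that, on $\Theta$, the Jacobian has norm at most $1/\rho$ and symmetric part at least $\rho I$. It follows that the step
\[
\vartheta\leftarrow\mathrm{Proj}_\Theta\big(\vartheta-\rho^3(\Phi(\vartheta)-\Phi(\vartheta^*))\big)
\]
multiplies the distance to $\vartheta^*$ by at most $(1-\rho^4)^{1/2}$. If the difference $\Phi(\vartheta)-\Phi(\vartheta^*)$ is computed with error at most $\rho\eps'$, the distance falls below $3\eps'$ within $e^{O(L)}\log(1/\eps')$ steps. We estimate $\Phi(\vartheta^*)$ from the data, and $\Phi(\vartheta)$ from Gaussian draws and the oracle. The variances are at most $d\,e^{O(L)}$, because $|u_i|\le|u_j|$ on $S_i$. Take $\eps'=\eps e^{-L}$. Output $\widehat\mu_j=c_j+b_j$ and weights proportional to $e^{a_j+|b_j|^2/2}$.
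\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:corrector}]
Let $H\ge R^2$ be a sufficiently large multiple of $L$. Fix an anchor $c$ with Voronoi cell $D_c$, and translate so that $c=0$. Let
\[
\Omega=\{z:|\ip z{c'}|\le3\sqrt H\,|c'|\text{ for every anchor }c'\}.
\]
For $|\theta|\le R$ we have $\gamma_\theta(\Omega^c)\le2me^{-2H}\le e^{-H}\le\alpha/4$. Thus Lemma~\ref{lem:circle} applies with $T=S$, $\beta=\alpha$, and $\theta_0$ a mean within distance $R$ of $c$. It gives $\gamma(A)\le2e^{-H}$. Take $\varrho=2$.

Write any mean as $\mu_i=c'+b$, with $c'$ an anchor and $|b|\le R$. On $\Omega$ we have $|\ip{\mu_i}z|\le3\sqrt H(|\mu_i|+R)+|\ip bz|$. Hence
\[
\mathcal E(\mu_i)\le4\exp\big(-|\mu_i|^2/2+72\sqrt H(|\mu_i|+R)+144R^2\big)\le e^{O(H)},
\]
however large $|\mu_i|$ may be. Some $n=O(H)$ therefore makes $M2^{-n}\mathcal E(\mu_i)\le e^{-H}$ for all $i$, and then $|\omega|\le(L/\alpha)^{O(L)}$. Since $\varphi_{c'}\le\varphi_c$ on $D_c$, fact (F1) gives
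\[
\gamma_{\mu_i}(A\cap D_c)\le e^{R^2/2}\gamma_{c'}(A\cap D_c)^{1/2}\le e^{R^2/2}\gamma(A)^{1/2}.
\]
For the function $h\one_{D_c}$, the error in Lemma~\ref{lem:circle} is thus at most $4e^{(R^2-H)/2}$ for every component.

Now choose $c$ uniformly among the anchors, run its circle map, and multiply the weight by $m\one_{D_c}(y)$. The cells partition $\R^d$, so \eqref{eq:unnorm} holds with error $4me^{(R^2-H)/2}/\alpha\le e^{-H/4}$. Normalizing as in the proof of Theorem~\ref{thm:bounded} gives a $6e^{-H/4}$-corrector.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:density}]
We build a small linear space that nearly contains $p$, and then use least squares.

\emph{Local features.} Let $t$ be a sufficiently large multiple of $L$, rounded to an integer. For each anchor $c$, apply Lemma~\ref{lem:span} to the source centered at $c$, and write $U_s=U_{1,s}$. Suppose that $b=\mu_i-c$ has $|b|\le R$. Part (i) gives $\dist(b^{\otimes s},\range U_s)\le\Lambda^{-t}$. Define vectors of dimension at most $(t+1)k$ by
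\[
P_c(y)=\big(U_s^\top\mathrm{He}_s(y)/\sqrt{s!}\big)_{s\le t},\qquad v_b=\big(U_s^\top b^{\otimes s}/\sqrt{s!}\big)_{s\le t}.
\]
Then $|v_b|\le e^{R^2/2}$, and (F6) gives
\[
\norm{e_b-\ip{v_b}{P_c}}_{L^2(\gamma)}^2\le3\Lambda^{-2t}+\sum_{s>t}\frac{R^{2s}}{s!}\le3\Lambda^{-2t}+2^{-t}e^{2R^2}.
\]
To make the features computable, draw $16^t$ vectors $\xi\sim\gamma$ once. Replace $\mathrm{He}_s(y)$ by the real part of the average of $(y+\mathrm i\xi)^{\otimes s}$ over them, and call the result $\widetilde P_c$. By (F6), $\E\norm{\widetilde P_c-P_c}_{L^2(\gamma)}^2\le(t+1)k\,8^{-t}$. With probability $1-e^{-L}$ this squared norm is at most $2^{-t}$ for all anchors. In that case
\[
\norm{e_b-\ip{v_b}{\widetilde P_c}}_{L^2(\gamma)}\le2^{-t/3},\qquad\norm{\widetilde P_c}_{L^2(\gamma)}^2\le4(t+1)k .
\]

\emph{Global features.} Put $\bar\varphi=\frac1m\sum_c\varphi_c$, $f=p/\bar\varphi$ and $g=\big(\varphi_c\widetilde P_c(\cdot-c)/\bar\varphi\big)_{c}$. Let $\norm\cdot$ be the norm of $L^2(\bar\varphi)$. Since $\varphi_c\le m\bar\varphi$, every function $F$ satisfies $\norm{\varphi_cF/\bar\varphi}\le\sqrt m\,\norm F_{L^2(\gamma_c)}$. Assign each mean to a nearest anchor and sum with the weights $w_i$. We find that $\norm f,\norm g\le e^{O(L)}$, and that some $v^*$ with $|v^*|\le e^{R^2/2}$ satisfies
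\[
\norm{f-\ip{v^*}g}\le\sqrt m\,2^{-t/3}\le\eps/10 .
\]
Choose $B=e^{O(L)}$ so that the set $E=\{|g|\le B\}$ has $p(E^c)\le\norm f\norm g/B\le\eps/10$.

\emph{Least squares.} Up to a term independent of $v$, the loss $\norm{\one_E(f-\ip vg)}^2$ equals
\[
v^\top\E_{\bar\varphi}[\one_E\,gg^\top]\,v-2\ip v{\E_p[\one_E\,g]}.
\]
Both expectations have $e^{O(L)}$ entries, with integrands bounded by $e^{O(L)}$. Estimate the first by sampling from $\bar\varphi$, which gives a positive semidefinite matrix. Estimate the second by Lemma~\ref{lem:corrector}. Entrywise accuracy $e^{-C'L}$, for a large constant $C'$, determines the displayed expression to within $\eps^2/100$ on the ball $|v|\le e^{R^2/2}$. Minimize the estimated convex quadratic over this ball to within $\eps^2/100$. The result $\widehat v$ satisfies $\norm{\one_E(f-\ip{\widehat v}g)}\le\eps/5$.

The function $\bar\varphi\,\one_E\max(\ip{\widehat v}g,0)$ is then within $3\eps/10$ of $p$ in $L^1$. Its normalization is within $3\eps/10$ of $p$ in total variation. Its ratio to $\bar\varphi$ is at most $Be^{R^2/2}$. Rejection sampling from $\bar\varphi$, stopped after $e^{O(L)}$ trials, gives the required sampler.
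\end{proof}

\end{document}
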